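# Stabilizable networked control systems without periodic or computable scheduling logics under bounded data losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ linear plants that share $M<N$ channels, each of which may lose up to $\ell\ge1$ consecutive control packets without acknowledgement. An offline scheduling logic is called stabilizing if every plant is globally asymptotically stable under each admissible loss signal, with a decay estimate that may depend on the signal. We ask whether such a logic can always be taken periodic, as it can without losses or when one estimate serves all signals. It cannot. For all $N,M,\ell$ we construct systems of fully actuated plants that have a stabilizing logic with uniformly bounded transients, but no periodic and even no computable one. The examples can have either exponential convergence or nonsingular matrices. For rational data, the existence of a stabilizing logic is $\Sigma^1_1$-complete. Periodic logics do suffice for nonnegative matrices, and for nonsingular matrices when convergence is exponential.

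## 1. Introduction

In a Networked Control System (NCS) with fewer channels than plants, a *scheduling logic* decides which feedback loops are closed at each instant. Logics computed offline are commonly identified with periodic ones. Dasgupta (2025) asks for an offline logic that keeps all plants globally asymptotically stable (GAS) under every loss signal with bounded bursts, in the absence of acknowledgements. Extending Kundu and Quevedo (2020a), that paper obtains a periodic logic from a *contractive cycle* on a graph. For random losses, Kundu and Quevedo (2020b) give exact conditions for a prescribed period. We ask whether the restriction to periodic logics loses anything in Dasgupta's problem.

Two familiar facts suggest that it does not. Without losses, one can repeat a long initial segment of any stabilizing logic. Without a scheduler, convergence to zero of all products from a finite set of matrices is automatically uniform and exponential (Daubechies and Lagarias, 1992; Berger and Wang, 1992). We show that the two facts do not combine.

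The closest results we know concern games. Mean-payoff games with partial observation are undecidable, and may require infinite memory at a non-strict threshold (Degorre et al., 2010; Hunter et al., 2018). Matrix multiplication games are also undecidable (Asarin et al., 2016). We borrow from these works the principle that one player writes down a computation while the other punishes errors. Their results do not settle our question: mean payoffs correspond to nonnegative multiplicative weights, and we prove that nonnegative plants never need an aperiodic logic.

We make three contributions.

(a) We construct stabilizable NCSs with no eventually periodic stabilizing logic, and even with no computable one.

(b) We prove that stabilizability with rational data is $\Sigma^1_1$-complete. It therefore lies beyond the whole arithmetical hierarchy, whereas stabilizability by a periodic logic is semi-decidable.

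(c) We give conditions under which periodic logics suffice, and show that acknowledgements always restore a finite-memory solution.

Section 2 states the problem and Section 3 collects tools. Section 4 contains the results, Section 5 an example and Section 6 our conclusions. The longer proofs are in Section 7.

*Notation.* $\mathbb N_0=\{0,1,\dots\}$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its induced norm. The standard basis vectors are $e_j$. The principal submatrix of $S$ on an index set $C$ is $S[C]$, and likewise for sets of matrices.

## 2. Problem statement

Consider the plants
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad i=1,\dots,N,\quad t\in\mathbb N_0,$$
with given gains $K_i$. Each $A_{i_s}=A_i+B_iK_i$ is Schur stable, and no $A_{i_u}=A_i$ is.

A scheduling logic $\gamma$ assigns to each $t$ a vector of $M$ distinct plants, $0<M<N$. Its $j$-th entry uses channel $j$. A loss signal $\kappa:\mathbb N_0\to\{0,1\}^M$ is *admissible* if no component contains $\ell+1$ consecutive ones, where $\ell\ge1$. If plant $i$ uses channel $j$ and $\kappa_j(t)=0$, there is a *delivery* and $u_i(t)=K_ix_i(t)$. Otherwise $u_i(t)=0$.

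For a given $\gamma$, let $\Phi_\kappa(t)$ be the block diagonal transition matrix of all plants from time $0$ to time $t$. All plants are GAS under $\kappa$ exactly when $\Phi_\kappa(t)\to0$.

**Definition 1.** The logic $\gamma$

- is *stabilizing* if $\Phi_\kappa(t)\to0$ for every admissible $\kappa$;
- has *bounded transients* if $\sup_{\kappa,t}\|\Phi_\kappa(t)\|<\infty$;
- is *exponentially stabilizing* if for every admissible $\kappa$ there are $c$ and $\lambda<1$ with $\|\Phi_\kappa(t)\|\le c\lambda^t$ for all $t$;
- is *uniformly stabilizing* if such $c,\lambda$ can be chosen independently of $\kappa$.

**Problem 1.** Does an NCS with a stabilizing logic have a periodic one? If not, how complicated must the logic be?

## 3. Preliminaries

### 3.1 Switched system representation

**Fact 1.** If $\|\Phi_\kappa(t)\|<1$ for one $t$ and all admissible $\kappa$, then the periodic repetition of $\gamma(0),\dots,\gamma(t-1)$ is uniformly stabilizing.

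Indeed, only finitely many matrices $\Phi_\kappa(t)$ occur, and shifts of admissible signals are admissible. Thus periodic logics suffice if one demands a single class $\mathcal{KL}$ estimate for all loss signals. Problem 1 concerns GAS under each signal.

We remove the burst constraint by a standard lifting (cf. Kozyakin, 2014). Let $Q=\{0,\dots,\ell\}^M$. For $b\in\{0,1\}^M$ and $q\in Q$, put $q'_j=b_j(q_j+1)$. Set $\Pi_be_q=e_{q'}$ if $q'\in Q$, and $\Pi_be_q=0$ otherwise. Let $A(t,b)$ be the one-step matrix of the NCS under $\gamma(t)$ and loss vector $b$, and define
$$\Sigma_t=\{\Pi_b\otimes A(t,b):b\in\{0,1\}^M\},\qquad \Sigma(s,t)=\Sigma_{t-1}\cdots\Sigma_s .$$
A product of the $\Pi_b$ vanishes for an inadmissible loss word, and otherwise has norm between $1$ and $|Q|^{1/2}$. Hence $\gamma$ is stabilizing if and only if every product $S_{t-1}\cdots S_0$ with $S_\tau\in\Sigma_\tau$ tends to zero.

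A compact set of matrices is *contracting* if all its products of some fixed length have norm below $1$, that is, if its joint spectral radius is below $1$. The following properties are standard (Berger and Wang, 1992; Jungers, 2009).

**Fact 2.** Being contracting is an open condition in the Hausdorff metric. A block triangular set is contracting if and only if its diagonal blocks are. For any induced norm, a non-contracting compact set has an infinite product whose partial products all have norm at least $1$.

In particular, a periodic stabilizing logic exists exactly when some finite schedule passes the test in Fact 1. For rational data this is semi-decidable.

### 3.2 Diophantine chains

Let $P(v,v')$ be an integer polynomial with $v,v'\in\mathbb N_0^r$. A *chain* of $P$ is an infinite sequence $v_0,v_1,\dots$ in $\mathbb N_0^r$ with $P(v_{k-1},v_k)=0$ for all $k\ge1$. A decision problem is in $\Sigma^1_1$ if it can be written as "there is an infinite sequence of integers satisfying an arithmetical condition".

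**Fact 3** (Kleene; see Rogers, 1967, Ch. 16). Deciding whether a primitive recursive tree of finite integer sequences has an infinite branch is $\Sigma^1_1$-complete. Some such tree has an infinite branch but no hyperarithmetical one, and in particular no computable one.

**Fact 4** (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich, 1993). Every recursively enumerable relation on $\mathbb N_0$ is a projection of the set of zeros, in nonnegative integers, of an integer polynomial.

Write the relation "$\sigma'$ is a child of $\sigma$ in tree number $e$" as $\exists w\,P_0(e,\sigma,\sigma',w)=0$. Put $v=(\sigma,w)$ and
$$P_e(v,v')=P_0(e,\sigma,\sigma',w').\tag{1}$$
Then $P_e$ has a chain exactly when tree $e$ has an infinite branch, and a branch is computable from any chain. The degree and number of variables of $P_e$ are bounded independently of $e$.

## 4. Main results

**Theorem 1.** Fix $N>M\ge1$ and $\ell\ge1$. From an integer polynomial $P$ one can compute two NCSs $\mathcal N_P$ and $\mathcal N'_P$, with rational matrices and $B_i=I$, such that the following hold.

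1. Neither has an eventually periodic stabilizing logic.
2. For every stabilizing logic $\gamma$ of either system, some chain of $P$ is computable from $\gamma$.
3. All open-loop eigenvalues of $\mathcal N_P$ have modulus greater than $1$. If $P$ has a chain, then $\mathcal N_P$ has an exponentially stabilizing logic with bounded transients.
4. All $A_{i_s}$ and $A_{i_u}$ in $\mathcal N'_P$ are nonsingular, and the open-loop spectral radii equal $1$. If $P$ has a chain, then $\mathcal N'_P$ has a stabilizing logic with bounded transients.

The proof is in Section 7.2. The choice $P=0$ already answers the first question in Problem 1. Facts 3 and 4 give more.

**Corollary 1.** For all $N>M\ge1$ and $\ell\ge1$ there are NCSs with rational matrices, of each of the two kinds above, that have a stabilizing logic but no computable or hyperarithmetical one.

*Proof.* Apply Theorem 1 to (1) for the tree in the second part of Fact 3. ∎

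### 4.1 On constructing the plants

Plant 1 reads a word from the spacing of its deliveries. The letters are
$$c_1=a,\qquad c_2=\#,\qquad (c_3,\dots,c_R)=(d_0,\dots,d_r),\qquad R=r+3 .$$
We call the $d_j$ *data letters*. An additional symbol $*$ represents a repeated delivery, which the scheduler cannot observe.

Each symbol $c$ acts by a rational matrix $W_c$ on a state $z=(y,X,\varphi,\alpha)$. The *counter* consists of $y\in\mathbb R^2$ and $X\in\mathbb R^{2\times2}$. The *verifier* consists of $\alpha\in\mathbb R$ and a linear functional $\varphi$ on the polynomials in $(v,v')$ of degree at most $\Delta=\max(\deg P,0)$. Write $[v,v']$ for evaluation at $(v,v')$. These evaluations span all such functionals. Put $e_0=0$ and
$$\eta_0=(0,1)^\top,\quad \eta_1=(2,2)^\top,\quad f=(-1,1)^\top,\quad \hat X=X+y\eta_0^\top .$$

| symbol | new $y$ | new $X$ | image of $[v,v']$ | new $\alpha$ |
|---|---|---|---|---|
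| $a$ | $0$ | $\mathrm{diag}(\tfrac12,1)\,\hat X\,\mathrm{diag}(2,1)$ | $[v,v']$ | $2\alpha$ |
| $d_j$ | $0$ | $\mathrm{diag}(1,\tfrac12)\,\hat X$ | $\tfrac12[v,v'+e_j]$ | $\alpha$ |
| $\#$ | $\hat X^\top f$ | $0$ | $[v',0]$ | $\varphi(P)$ |
| $*$ | $0$ | $y\eta_1^\top$ | $0$ | $0$ |

The maps on $\varphi$ are well defined, since up to scalar factors they are adjoints of substitutions that do not raise the degree. Observe that
$$W_*W_c=0\quad\text{for every symbol }c\neq\#,\text{ including }c=*.\tag{2}$$

Write a word as $u_0\#u_1\#\cdots$, with no $\#$ inside the $u_k$. Let $n_k$ count the letters $a$ in $u_k$, let $m_k$ count its data letters, and let $v_k\in\mathbb N_0^r$ count $d_1,\dots,d_r$.

A *play* of a word is obtained by inserting finitely many symbols $*$ at each position. It is *simple* if every $*$ directly follows a $\#$. It *converges* if the product of its matrices tends to zero, or equals zero when the play is finite.

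**Lemma 1.** If all simple plays of a finite or infinite word converge, then the word contains infinitely many $\#$, $n_k\to\infty$, and $P(v_{k-1},v_k)=0$ for all large $k$.

**Lemma 2.** If $P$ has a chain, there is an infinite word $w^\circ$ with the following property. For each suffix of $w^\circ$, the partial products of all its plays have a common bound, and along each play they decay exponentially in the number of letters read.

Both lemmas are proved in Section 7.1. To define the plant, let $L=\ell+R(2\ell+1)$ and partition $\{1,\dots,L\}$ into
$$J_0=\{1,\dots,\ell\},\qquad J_k=\{g:|g-k(2\ell+1)|\le\ell\},\quad k=1,\dots,R .$$
We call $g$ the *pointer* of the state $e_g\otimes z$. For $\theta\in\{1,2\}$ set
$$A_u(e_g\otimes z)=\begin{cases}e_{g+1}\otimes z,&g<L,\\ \theta\,e_1\otimes z,&g=L,\end{cases}\qquad
A_s(e_g\otimes z)=\begin{cases}e_{g+1}\otimes W_*z,&g\in J_0,\\ e_1\otimes W_{c_k}z,&g\in J_k,\ k\ge1.\end{cases}\tag{3}$$
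Then $A_u^L=\theta I$. Repeated application of $A_s$ soon reads $a$ followed by $*$, so $A_s$ is nilpotent by (2). Any such pair is realized by $A=A_u$, $B=I$ and $K=A_s-A_u$.

In $\mathcal N_P$, plant 1 is (3) with $\theta=2$. The other plants are scalar, with $A_{i_u}=2$ and $A_{i_s}=0$.

For $\mathcal N'_P$, take (3) with $\theta=1$. The state of plant 1 is now a tuple $Z=(Z_0,\dots,Z_{\ell+1})$ of symmetric matrices, with
$$\begin{aligned}\tilde A_uZ&=(A_uZ_0A_u^\top,\ \tfrac12Z_1,\dots,\tfrac12Z_{\ell+1}),\\ \tilde A_sZ&=(A_sZ_0A_s^\top+\varepsilon Z_{\ell+1},\ Z_0,\dots,Z_\ell).\end{aligned}\tag{4}$$
The map $\tilde A_s$ is nilpotent at $\varepsilon=0$. Trying $\varepsilon=1,\frac12,\frac14,\dots$ therefore finds a value for which it is Schur stable. Both maps are then invertible, and $\tilde A_u$ has spectral radius $1$. The other plants are scalar, with $A_{i_u}=1$ and $A_{i_s}=\frac12$.

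### 4.2 The exact complexity of stabilizability

**Theorem 2.** Deciding whether an NCS with rational matrices has a stabilizing logic is $\Sigma^1_1$-complete. Hardness holds for all fixed $N>M\ge1$ and $\ell\ge1$, even for nonsingular matrices of bounded dimension.

Hardness follows from Theorem 1, Fact 3 and (1). Membership needs an argument, because the definition quantifies over both logics and loss signals and only gives $\Sigma^1_2$. In Section 7.3 we eliminate the second quantifier by an exact Lyapunov-type test.

### 4.3 Sufficient conditions for the existence of a periodic logic

**Theorem 3.** Suppose that an NCS has a stabilizing logic $\gamma$.

1. If all $A_{i_s}$ and $A_{i_u}$ are entrywise nonnegative, there is a periodic uniformly stabilizing logic.
2. The same holds if all these matrices are nonsingular and $\gamma$ is exponentially stabilizing.
3. For arbitrary matrices, a scheduler with finite memory that receives acknowledgements can stabilize the NCS uniformly.

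The proof is in Section 7.4.

**Remark 1.** By Theorem 1, neither hypothesis in part 2 can be dropped. The maps (4) preserve a product of positive semidefinite cones, so nonnegativity in part 1 cannot be weakened to invariance of a proper cone. For the systems of Corollary 1, acknowledgements make the difference between a finite automaton and no computable scheduler at all.

## 5. Numerical example

Take $N=2$, $M=1$, $\ell=1$, $r=0$ and $P=0$, and write $d=d_0$. The verifier can be omitted, so plant 1 of $\mathcal N_P$ has dimension $6L=60$. First serve plant 2 for two slots. Then serve plant 1 in blocks of two slots, with starting times spaced by $3$, $6$ or $9$ to encode $a$, $\#$ or $d$.

The word with $u_k=d^{2^k}a^{2^{k+1}-1}$ gives the spacings
$$9,3,6,\quad 9,9,3,3,3,6,\quad 9,9,9,9,3,3,3,3,3,3,3,6,\quad\dots$$
By Section 7, this logic is exponentially stabilizing with bounded transients.

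Suppose instead that the first nine spacings are repeated, with period $51$. Let the channel deliver both packets of the block that encodes the first $\#$ of each period, and only the first packet of every other block. By (7) below, a component of the state is multiplied by $2(2^{-3}-1)=-7/4$ in every period. Repeating the word up to the $\#$ after $u_K$ gives, in the same way, a factor of modulus $2-2^{1-n_K}\ge1$.

## 6. Concluding remarks

Under unacknowledged bounded losses, offline scheduling is strictly more powerful than periodic scheduling when GAS is required for each loss signal. Hence no refinement of contractive cycles that produces periodic logics can characterize stabilizability. The gap closes for nonnegative plants. By Fact 1, convergence in our examples cannot be uniform in the loss signal.

We have not determined the smallest dimension in which the gap occurs. We also leave open whether it occurs for single-input plants, or for nonsingular plants whose open-loop spectral radii all exceed $1$.

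## 7. Proofs of our results

### 7.1 Proofs of Lemmas 1 and 2

Consider a simple play. For $k\ge1$, let $b_k=1$ if a $*$ directly precedes $u_k$, and $b_k=0$ otherwise. Let $y_k$ be the value of $y$ after the $\#$ that closes $u_k$. After $j$ letters $a$ and $i$ data letters of $u_k$,
$$\hat X=\mathrm{diag}(2^{-j},2^{-i})\,y_{k-1}\eta_{b_k}^\top\,\mathrm{diag}(2^j,1).\tag{5}$$
Consequently
$$y_k=Y_k\,\mathrm{diag}(1,2^{-n_k})\,\eta_{b_k},\qquad Y_k=(-1,\ 2^{n_k-m_k})\,y_{k-1}.\tag{6}$$
Put $\delta_k=n_k-n_{k-1}-m_k$. When $y_{k-1}$ also has the form (6), we obtain
$$Y_k=\begin{cases}2^{\delta_k}\,Y_{k-1},&b_{k-1}=0,\\ 2(2^{\delta_k}-1)\,Y_{k-1},&b_{k-1}=1.\end{cases}\tag{7}$$

**Proof of Lemma 1.** When $y=0$, the letters $a$ and $d_j$ preserve $X_{11}$. So the word contains a $\#$.

Start from $y=0$ and $X=\eta_0\eta_{b_0}^\top$, with $b_0\in\{0,1\}$ at our disposal. Then $y_0$ has the form (6) with $Y_0=2^{n_0-m_0}$.

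Suppose that a last $\#$ exists and closes $u_K$. Choose $b_k=0$ for $k<K$ and $b_K=b_{K+1}=1$. After the last $*$ we have $X_{11}=4Y_K\ne0$ permanently, a contradiction. Hence there are infinitely many $\#$.

Next choose $b_{k-1}=1$ exactly when $\delta_k\neq0$. Since $|2(2^\delta-1)|\ge1$ for every nonzero integer $\delta$, the sequence $|Y_k|$ is nondecreasing. Whenever $\delta_k\ne0$, we have $\|y_{k-1}\|\ge2|Y_0|$. Convergence therefore forces $\delta_k=0$ for large $k$. With $s_k=m_0+\dots+m_k$, this means that $n_k=s_k+c$ for a constant $c$ and all large $k$.

Finally take all $b_k=0$. Then $y_k=2^{-s_k}\eta_0$, so $s_k\to\infty$ and $n_k\to\infty$. Start the verifier from $\varphi=[0,0]$. At the end of $u_k$ it holds $\varphi=2^{-s_k}[v_{k-1},v_k]$. At the end of $u_{k+1}$, for large $k$,
$$|\alpha|=2^{n_{k+1}-s_k}|P(v_{k-1},v_k)|\ge2^c\,|P(v_{k-1},v_k)| .$$
The values of $P$ are integers, so they eventually vanish. ∎

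**Proof of Lemma 2.** Given a chain $(v_k)$, let $u_k$ consist of data letters with counts $v_k$, followed by $a^{n_k}$. Put $n_{-1}=0$, include enough letters $d_0$ to make $m_k>n_{k-1}$, and set $n_k=n_{k-1}+m_k$. Then every $\delta_k$ is zero.

Since $n_k\ge2n_{k-1}+1$, the prefix ending with $u_k\#$ has length at most $4n_k$. It contains $n_k$ data letters, and data letters come first in $u_{k+1}$. Thus the number $s$ of data letters in any prefix of $w^\circ$ is at least a quarter of its length.

Fix a suffix and an initial state of norm at most $1$. Choose $K$ such that the suffix contains $\#u_{K-1}\#u_K\#$. Because $W_*^2=0$, the states up to the end of this segment are bounded uniformly over all plays.

Any $*$ annihilates the verifier. As long as none occurs, after this segment $\alpha=0$ and $\varphi=c\,2^{-s}[v,v']$, where $c$ is bounded and the entries of $v,v'$ are at most $s$. This holds when the initial functional is an evaluation, and hence in general by linearity. The verifier is therefore $O(2^{-s}(1+s)^\Delta)$.

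By (2), a $*$ after any symbol other than $\#$ annihilates the whole state. Until that happens, (6) holds for $k\ge K$. By (7), $Y_{k+1}=Y_k$ if $b_k=0$, and $Y_{k+1}=0$ if $b_k=1$. Inside $u_{k+1}$,
$$\hat X=Y_k\,\mathrm{diag}(2^{-j},2^{-i-n_k})\,\eta_{b_k}\eta_{b_{k+1}}^\top\,\mathrm{diag}(2^j,1).$$
Data letters come first, so $j\le i+n_k$. All entries thus have modulus at most $4|Y_K|$, which proves the common bound.

If a $*$ occurs after the $\#$ preceding $u_K$, the counter is eventually zero. Otherwise $\hat X=Y_K2^{-s}\eta_0\eta_0^\top$ after $u_K\#$. In both cases the decay is exponential. ∎

### 7.2 Proof of Theorem 1

**Parts 1 and 2.** Suppose that plant (3), in the role of plant 1, converges under $\gamma$ for every admissible signal. Call a slot *active* if this plant is scheduled in it. Start with pointer $1$. In an active slot, let all channels lose their packets if

- the pointer is in $J_0$, or
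- the pointer is in $J_2$ and the next slot is inactive.

There are no other losses. A loss of the second kind ends its burst, and pointer $\ell$ is followed by $\ell+1\in J_1$. So a burst is either a single slot or has all its pointers in $J_0$. The signal is therefore admissible.

The deliveries spell a word $w$ without $*$, generated by an algorithm with access to $\gamma$. The slot after each $\#$ is active, has pointer $1$, and is lost. Delivering its packet instead inserts a $*$, leaves all later pointers unchanged, and preserves admissibility.

Thus every simple play of $w$ occurs under an admissible signal, up to scalar factors that are powers of $\theta\ge1$. Lemma 1 applies, and a tail of $(v_k)$ is a chain computable from $\gamma$.

If $\gamma$ were eventually periodic, the pointer and the phase of $\gamma$ would evolve deterministically in a finite set. Then $w$ would be eventually periodic, contradicting $n_k\to\infty$.

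For (4), start from $(xx^\top,0,\dots,0)$. All components remain positive semidefinite. By induction $Z_0(t)\succeq x(t)x(t)^\top$, where $x(t)$ solves (3) under the same deliveries. Convergence of (4) thus implies convergence of (3), and the same conclusions follow.

**Encoding $w^\circ$.** Give plant 1 channel 1 in the blocks $[t_i,t_i+\ell]$, $i\ge0$, and no access at other times. If the $i$-th letter of $w^\circ$ is $c_k$, set
$$t_i-t_{i-1}=k(2\ell+1)+Lh_i ,$$
where $h_i\in\mathbb N_0$, and $h_i=0$ when $\theta=2$. Fill all other places with scalar plants, which is possible because $N-1\ge M$.

Every block contains a delivery. Suppose that some letter is read in block $i-1$. Later deliveries in that block have pointers in $J_0$ and read $*$. The first delivery in block $i$ has pointer within $\ell$ of $k(2\ell+1)$, so it reads $c_k$. If $h_i=0$, no factor $\theta$ arises in between. From then on the plant follows a play of a suffix of $w^\circ$.

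Now start from any $e_g\otimes z$ at a time in $[t_i,t_i+\ell+1]$. By the end of block $i+2$, either a letter has been read or two symbols $*$ have annihilated the state. By Lemma 2 and linearity, the transition matrices of (3) from these starting times have two properties:

- they are bounded by a constant $C_i\ge1$ independent of $\kappa$;
- for each $\kappa$, they decay exponentially in the number of blocks.

When $\theta=1$, waiting does not change $z$. In that case $C_i$ is also independent of all the $h_j$.

**Part 3.** Before $t_0$, give each scalar plant $\ell+1$ consecutive slots on one channel. This sends it to zero. Since $t_i-t_{i-1}\le L$, the two properties above prove the claim.

**Part 4.** Use the norm $\|Z\|=\max_j\|Z_j\|$, let $\|Z(0)\|\le1$, and put $G(t)=\max_{j\ge1}\|Z_j(t)\|$. The map $\tilde A_u$ has norm $1$ and halves $G$. With $\Lambda=\|\tilde A_s\|\ge1$, we get
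$$G(t_i)\le2^{-h_i}\Lambda^{(\ell+1)i},\qquad i\ge1 .$$
Choose $h_i$ so that the right side is at most $2^{-i}C_i^{-2}$. Also make it large enough to give each scalar plant $\ell+1$ consecutive slots on one channel in every gap. The scalar plants then converge monotonically.

Let $\Psi$ be the transition matrix of (3). Summing over delivery times $s$,
$$Z_0(t)=\Psi(t,0)Z_0(0)\Psi(t,0)^\top+\varepsilon\sum_{s<t}\Psi(t,s+1)Z_{\ell+1}(s)\Psi(t,s+1)^\top .$$
A block has at most $\ell+1$ deliveries. At each delivery in block $i$, the matrix $Z_{\ell+1}(s)$ is therefore one of $Z_1(t_i),\dots,Z_{\ell+1}(t_i)$, multiplied by a factor at most $1$. For $i\ge1$, block $i$ thus contributes at most $(\ell+1)2^{-i}$ in norm, and its contribution tends to zero as $t\to\infty$. The initial term and the contribution of block $0$ are also uniformly bounded and tend to zero.

Hence $Z_0$ is bounded uniformly in $\kappa$, and tends to zero by dominated convergence. The same follows for $G$, because for $t_i\le t\le t_{i+1}$,
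$$G(t)\le\max\Big\{G(t_i),\ \max_{t_i\le s\le t}\|Z_0(s)\|\Big\}.\qquad∎$$

### 7.3 Proof of Theorem 2

It remains to prove membership in $\Sigma^1_1$. The dimension count below is analogous to the width argument for ranks in Kupferman and Vardi (2001).

Fix $\gamma$, and let the rational matrices in $\Sigma_t$ have size $D$. Seminorms may take the value $\infty$. A *gauge* is a family of seminorms $V_t$ on $\mathbb Q^D$ satisfying
$$V_t(x)=\max_{S\in\Sigma_t}V_{t+1}(Sx).\tag{8}$$
One gauge is $\omega_t(x)=\sup\limsup_\tau\|S_{\tau-1}\cdots S_tx\|$, where the supremum is over all choices of factors. The logic is stabilizing exactly when $\omega_0\equiv0$.

For a family $g=(g_t)$ of nonnegative, absolutely homogeneous functions, put
$$g^\uparrow_t(x)=\limsup_{\tau\to\infty}\max_{S\in\Sigma(t,\tau)}g_\tau(Sx),\qquad (\operatorname{conv}g)_t(x)=\inf\Big\{\sum_jg_t(x_j):\sum_jx_j=x\Big\},$$
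where the sums are finite. The family $g^\uparrow$ satisfies (8), and $g^\uparrow=g$ if $g$ already does. The function $(\operatorname{conv}g)_t$ is the largest seminorm below $g_t$. For a gauge $V$, define
$$FV=\big(\min\{\|\cdot\|,V\}\big)^\uparrow,\qquad \Theta V=(\operatorname{conv}FV)^\uparrow .$$
Then $\Theta V$ is a gauge and $\Theta V\le FV\le V$.

If $V\ge\omega$, then $FV\ge\omega$. Indeed, along a trajectory whose norm has upper limit $c$, we have $\omega\ge c$ at all times. Since $\omega$ is a gauge, it follows that $\Theta V\ge\omega$.

Decreasing limits of gauges are gauges. We may therefore define
$$V^0=\|\cdot\|^\uparrow,\qquad V^{j+1}=\lim_{k\to\infty}\Theta^kV^j ,$$
and all these gauges dominate $\omega$. We claim that
$$\gamma\text{ is stabilizing}\iff V^D_0\equiv0.\tag{9}$$
Each step of the recursion is an arithmetical operation on a countable table of extended real numbers. So (9) expresses stabilizability as the existence of $\gamma$ and a countable array of tables satisfying arithmetical conditions. This is a $\Sigma^1_1$ statement.

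The implication from right to left is clear. For the converse, assume $\omega_0\equiv0$. Let $V$ be a gauge with $V_0\not\equiv0$, and put $U^k=\Theta^kV$ and $V'=\lim_kU^k$. It suffices to show that
$$\dim\ker V'_\tau>\dim\ker V_\tau\quad\text{for all large }\tau.\tag{10}$$
Indeed, $V_0^D\not\equiv0$ would then give $D+1$ successive increases of a dimension in $\mathbb Q^D$.

*Step 1: a node where $U^1$ is finite.* Choose $x$ with $V_0(x)>0$, and consider the tree of finite trajectories from $x$. Functions are evaluated at a node's last time and state. By (8), every gauge is nonincreasing along branches, and is constant along some continuation of any given node.

The branches on which $V$ stays positive form a nonempty compact set, and the norm is bounded on each of them. By Baire's theorem, there are a node $\nu$ with $V(\nu)>0$ and a constant $c$ that bounds the norm on all such branches through $\nu$. Every descendant of $\nu$ with $V>0$ lies on one of these branches. Hence $U^1(\nu)\le FV(\nu)\le c$.

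*Step 2: $U^k\to V'$ uniformly on the descendants of $\nu$.* Otherwise there are $\epsilon>0$, indices $1\le k_1<k_2<\cdots$ and descendants $\nu_j$ with
$$U^{k_j}(\nu_j)-U^{k_{j+1}}(\nu_j)>\epsilon .$$
This inequality persists along a continuation on which $U^{k_j}$ is constant. For any $n$, we may thus take $\nu_1,\dots,\nu_n$ at a common time $\tau$.

Their states lie in the ball $\{U^1_\tau\le c\}$. By the usual volume bound, this ball splits into at most $n_0$ sets of $U^1_\tau$-diameter at most $\epsilon/4$, where $n_0$ depends only on $c,\epsilon,D$. Each seminorm $U^k_\tau\le U^1_\tau$ varies by at most $\epsilon/4$ on each set.

Some set contains the states of at least $n/n_0$ of the nodes. At any point of that set, the nonincreasing sequence $U^k_\tau\in[0,c]$ drops by more than $\epsilon/2$ on each of $n/n_0$ non-overlapping intervals of $k$. This is impossible for large $n$.

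*Step 3: $V'(\nu)=0$.* We have $V'\le U^{k+1}\le FU^k$. By Step 2, it follows that $V'\le FV'$ at $\nu$ and its descendants. If $V'(\nu)>\epsilon>0$, then some proper descendant has both norm and $V'$ greater than $\epsilon$. Repeating this gives a trajectory that does not converge to zero, a contradiction.

Along a continuation of $\nu$ on which $V$ stays positive, $V'$ therefore vanishes. Since $V'\le V$, this proves (10). ∎

### 7.4 Proof of Theorem 3

**Part 1.** The lifted matrices are nonnegative. Let $E(s,t)$ be the entrywise maximum of $\Sigma(s,t)$. For $s<t<u$,
$$E(t,u)_{rq}E(s,t)_{qp}\ \le\ E(s,u)_{rp}\ \le\ \sum_{q'}E(t,u)_{rq'}E(s,t)_{q'p}.\tag{11}$$

*Reduction to one class.* By Ramsey's theorem, there is an infinite set $I$ of times such that $E(s,t)$ has the same support for all $s<t$ in $I$. We may also assume that $E(0,t)$ has the same set $\mathcal R$ of nonzero rows for all $t\in I$.

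Write $p\to q$ if $E(s,t)_{qp}>0$. By (11), this relation is transitive and $\mathcal R$ is closed under it. On the invariant subspace $\mathbb R^{\mathcal R}$, the sets $\Sigma(s,t)$ are thus block triangular. Their nonzero diagonal blocks are indexed by *classes* $C$, the maximal sets in which $p\to q$ for all $p,q$.

For $p\in\mathcal R$ and $s\in I$, the vector $e_p$ is dominated by a multiple of a column of a matrix in $\Sigma(0,s)$. Consequently,
$$\text{every infinite product starting at a time in }I\text{ tends to zero on }\mathbb R^{\mathcal R}.\tag{12}$$

We claim that for each class $C$, every infinite $I'\subseteq I$ contains times $s<t$ such that $\Sigma(s,t)[C]$ is contracting. Given this, one application of Ramsey's theorem per class yields a pair $s<t$ that works for all classes. By Fact 2, all matrices in $\Sigma(s,t)^k\Sigma(0,s)$ then have norm below $1$ for large $k$. Fact 1 applies to the corresponding finite schedule and finishes the proof.

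*Bounded entries.* To prove the claim, fix $p_0\in C$ and remove $s_0=\min I'$ from $I'$. For $q\in C$ and $t\in I'$, put $\beta_q(t)=E(s_0,t)_{qp_0}>0$.

These numbers are bounded. To see this, take $p\in C$ and $s<s'<t$ in $I'$. A path between elements of $C$ stays in $C$ at times in $I$, so (11) gives
$$\beta_q(t)\le\sum_{p'\in C}E(s',t)_{qp'}\beta_{p'}(s')\le E(s,t)_{qp}\sum_{p'\in C}\frac{\beta_{p'}(s')}{E(s,s')_{p'p}} .$$
If the $\beta_q(t)$ were unbounded, every $(s,p)\in I'\times C$ would admit a later $(t,q)\in I'\times C$ with $E(s,t)_{qp}\ge1$. Concatenating such steps contradicts (12).

*Limit sets.* Thin $I'$ so that $\beta_q(t)\to\bar\beta_q$, and let $H=\{q\in C:\bar\beta_q>0\}$. By (11),
$$E(s,t)_{qp}\le\beta_q(t)/\beta_p(s),\qquad p,q\in C.\tag{13}$$
By a diagonal argument, thin $I'$ again so that for each $s\in I'$ the sets $\Sigma(s,t)[C]$ have a Hausdorff limit $\mathcal A_s$ as $t\to\infty$ in $I'$. By (13), the rows outside $H$ vanish in $\mathcal A_s$.

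If some $\mathcal A_s$ is contracting, the claim follows from Fact 2. Otherwise $H\neq\emptyset$ and no $\mathcal A_s[H]$ is contracting. These sets are uniformly bounded by (13). After further thinning, they converge as $s\to\infty$ to a compact non-contracting set $\mathcal A$.

For any positive numbers $\epsilon_k$, we can now choose arbitrarily late times $s_1<s_2<\cdots$ in $I'$ such that $\Sigma(s_k,s_{k+1})[H]$ is within $\epsilon_k$ of $\mathcal A$. For $S_k\in\Sigma(s_k,s_{k+1})$, nonnegativity gives the entrywise bound
$$S_n[H]\cdots S_1[H]\le(S_n\cdots S_1)[H].\tag{14}$$
Passing to the limit in (13) and (14), every finite product from $\mathcal A$ has $(q,p)$ entry at most $\bar\beta_q/\bar\beta_p$. Hence there is an induced norm in which all members of $\mathcal A$ have norm at most $1$. We use this norm from now on.

By Fact 2, there are $G_k\in\mathcal A$ with $\|G_n\cdots G_1\|\ge1$ for all $n$. Choose the $\epsilon_k$ with $\prod_k(1+\epsilon_k)\le\frac32$, and then $S_k$ with $\|S_k[H]-G_k\|\le\epsilon_k$. Expanding the product gives
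$$\|S_n[H]\cdots S_1[H]\|\ge1-\Big(\prod_k(1+\epsilon_k)-1\Big)\ge\tfrac12 .$$
Together with (14), this contradicts (12). The claim follows.

**Part 2.** The closed sets $\{\kappa:\|\Phi_\kappa(t)\|\le ne^{-t/n}\text{ for all }t\}$, $n\ge1$, cover the compact space of admissible signals. By Baire's theorem, one of them contains all admissible extensions of some admissible prefix. Append a loss-free slot to this prefix, and call its length $s$. Any admissible signal may now follow it. The transition matrix over the prefix is invertible, so $\gamma(s+\cdot)$ is uniformly stabilizing. Apply Fact 1.

**Part 3.** For each admissible $\kappa$, consider the first time at which $\|\Phi_\kappa(t)\|\le\frac12$. By König's lemma, these times are bounded. A scheduler with acknowledgements recognizes this time from a finite table of loss histories, and then restarts $\gamma$. The state norm is at least halved in each round, and the rounds have bounded length. ∎
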